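\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,upgreek}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\tr}{trace}

\begin{document}
\title[Ergodic mean-field games without convexity]{Ergodic mean-field games with non-convex drift control: pure solutions for generic even kernels, counterexamples for monotone ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study ergodic mean-field games in $\R^m$ with an uncontrolled uniformly elliptic Sobolev diffusion, a confining controlled drift, measurable data of polynomial growth, and a coupling $k*q$, where $k\ne0$ is an even Schwartz function. No convexity in the control is assumed. We ask for which $k$ every such game has a solution with a pure, i.e.\ non-randomized, feedback. This is true for an open dense set of kernels and false for every Lasry--Lions monotone kernel. If $m=1$ and $k$ is real-analytic, or if $\hat k(\omega)\le Ce^{-c|\omega|^s}$ with $s>m$, then monotonicity is the only obstruction. This last statement fails for general smooth kernels. We construct a game with a non-positive $k\in C_0^\infty$ that has no pure solution, although it satisfies all the hypotheses of an existence result stated by Kouhkouh.
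\end{abstract}
\maketitle

\section{Introduction}

The subject of this paper is the following ergodic mean-field game (MFG). One looks for a constant $c$, a function $u$, a probability density $q$ and a Borel feedback $\upalpha:\R^m\to A$ such that
\begin{equation}\label{mfg}
\left\{
\begin{aligned}
&\min_{\alpha\in A}\{-\cL_\alpha u(x)+g(x,\alpha)+k*q(x)\}=c&&\text{for a.e. }x\in\R^m,\\
&\upalpha(x)\text{ attains this minimum}&&\text{for a.e. }x\in\R^m,\\
&\cL_{\upalpha}^*q=0&&\text{in the sense of distributions.}
\end{aligned}\right.
\end{equation}
Here $A$ is compact and $\cL_\alpha u=\tr(a(x)D^2u)+b(x,\alpha)\cdot\nabla u$. We require $u\in\cX$, the space of functions of polynomial growth that belong to $W^{2,r}_{\rm loc}(\R^m)$ for all $r<\infty$. We call $(c,u,q,\upalpha)$ a \emph{pure solution}, since an agent at $x$ uses one control and not a lottery over $A$.

Write $\langle\varphi,q\rangle=\int\varphi q\,dx$, and let $q_\upalpha$ be the invariant density of $\cL_\upalpha$. The \emph{primal}, or planner's, problem is
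\begin{equation}\label{primal}
\min_{\upalpha(\cdot)}\ \langle g(\cdot,\upalpha(\cdot))+k*q_\upalpha,\ q_\upalpha\rangle .
\end{equation}

Kouhkouh \cite[Theorem 4.1, Corollary 4.4]{K} states, for a class of couplings that includes convolutions, that \eqref{mfg} is solvable exactly when \eqref{primal} is, and that both are. Unusually, he assumes no convexity in $\alpha$. He also replaces the monotonicity of Lasry and Lions by a condition (C2), which for a convolution holds when $k\le0$. We examine how far such a convexity-free existence theory can go.

We write $k(x)=\int e^{i\omega\cdot x}\hat k(\omega)\,d\omega$ and $Q(\nu)=\langle k*\nu,\nu\rangle$. Since the agents minimize, $k$ is \emph{monotone} in the sense of \cite{LL} when $Q(q-q')\ge0$ for all probability densities $q,q'$. For an even Schwartz function this is equivalent to $\hat k\ge0$.

The \textbf{main result} (Theorem \ref{thm:main}) is the following dichotomy. Admissible data and condition (K) are defined in \S\ref{sec:ass}.

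\smallskip
\noindent\textit{Let $k\ne0$ be an even Schwartz function satisfying \textup{(K)}. The following are equivalent.}
\begin{enumerate}[label=(\Roman*)]
\item \textit{For all admissible data, \eqref{primal} has a minimizer.}
\item \textit{For all admissible data, \eqref{mfg} has a pure solution.}
\item \textit{The kernel $k$ is \textbf{not} monotone.}
\end{enumerate}
\smallskip

Thus, under (K), a single negative value of $\hat k$ gives a pure equilibrium in every game, however non-convex the control problem is. Without (K), statements (I) and (II) still hold for an open dense set of even Schwartz kernels (Corollary \ref{cor:generic}), and they still fail for every non-zero monotone one.

Condition (K) cannot simply be dropped from the dichotomy. In every dimension there are a non-positive $k\in C_0^\infty(\R^m)$ and a smooth game with no pure solution (Theorem \ref{thm:ex}). This game satisfies all the assumptions of \cite{K}, so \cite[Corollary 4.4]{K} is false as stated.

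\subsection{Assumptions}\label{sec:ass}
The data $(A,a,b,g)$ are \emph{admissible} if the following hold.
\begin{description}
\item[D1] The symmetric matrix $a=a(x)$ does not depend on the control. Its entries are continuous and belong to $W^{1,p}_{\rm loc}(\R^m)$ for some $p\in(m,\infty)$. Moreover $\underline\Lambda I\le a\le\overline\Lambda I$ with $\underline\Lambda>0$.
\item[D2] The set $A$ is a non-empty compact subset of a Euclidean space. The functions $b,g$ are Borel in $x$ and continuous in $\alpha$, and $|b|+|g|\le K_0(1+|x|)^d$ for some $K_0,d$.
\item[D3] There are $\gamma_1,\gamma_2,\chi>0$ such that $b(x,\alpha)\cdot x\le\gamma_1-\gamma_2|x|^\chi$.
\end{description}
These follow assumptions (A) of \cite{K}, in the case of an uncontrolled diffusion. Unless we say otherwise, $k$ is a real even Schwartz function. Adding a constant to $k$ only shifts $c$ and the value of \eqref{primal}, so (C2) can always be arranged without affecting solvability. The next condition is used only where it is mentioned.
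\begin{description}
\item[K] Either $m=1$ and $k$ is real-analytic, or $\hat k(\omega)\le C_0e^{-c_0|\omega|^s}$ for some $C_0,c_0>0$ and $s>m$.
\end{description}
The second alternative is one-sided. It holds whenever $\hat k\le0$ outside a ball, and in particular for band-limited kernels.

\subsection{Related results}
Mean-field games were introduced in \cite{HMC,LL}. General existence theorems produce equilibria in relaxed controls; see \cite{La} for a finite horizon and \cite{ABC} for ergodic games in the whole space. In \cite{La}, pure equilibria are then obtained under a convexity condition of Filippov type. Formulations by differential inclusions, such as \cite{SS}, also convexify the dynamics.

There are classical ways to do without convexity. Randomization can often be removed while preserving finitely many integrals \cite{DWW,FP}, and lattice methods apply to submodular games \cite{DFFN}. If $\hat k\le0$ everywhere, the potential of the game is concave and can be minimized at an extreme point. Here the coupling has infinite rank, no order structure is assumed, and $\hat k$ may change sign. We know of no earlier result giving pure solutions for all data in this situation.

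Several ingredients are borrowed. The potential formulation comes from \cite{LL}. It differs from the planner's problem by a factor $2$ in front of $k$; see \cite{CR} on the resulting inefficiency. Excluding intermediate values of a control by a second variation, supported where those values are taken, is a known route to bang-bang properties \cite{MNP}. In the static setting, \cite{BGMPV} combines analyticity with the failure of positive definiteness to show that energy minimizers on spheres have supports with empty interior. That result is the closest analogue of our one-dimensional case. We also use the change of variables of Zvonkin \cite{Z}; see \cite{BRS} for the stationary setting.

The main new difficulty is that the agents may randomize on an arbitrary measurable set, and along a single measurable direction. Lemma \ref{lem:rigid} shows that even then they can perturb their distribution in very many ways. We measure this by counting Taylor coefficients at one point.

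\textbf{Section \ref{sec:known}} collects the linear theory. \textbf{Section \ref{sec:prelim}} treats the relaxed problem, the rigidity lemma, the index of a kernel, and a game with two controls. The main results are stated and proved in \textbf{Section \ref{sec:main}}, which ends with remarks and examples.

\section{Survey of known results}\label{sec:known}

Fix admissible data. Let $\cB$ be the set of Borel vector fields $B$ such that, almost everywhere, $|B|\le K_0(1+|x|)^d$ and $B\cdot x\le\gamma_1-\gamma_2|x|^\chi$. Put $L_B=\tr(aD^2)+B\cdot\nabla$. We write $\mathbb B_R$ for the ball of radius $R$ centred at $0$.

We use freely the maximum principles and the $W^{2,r}$ and Schauder theory for strong solutions \cite[Chapter 9]{GT}. We also use the fact that the gradient of a Sobolev function vanishes a.e.\ on its zero set \cite[Lemma 7.7]{GT}. Measurable selections come from Filippov's lemma and the measurable maximum theorem \cite[Chapter 18]{AB}.

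\subsection{Invariant measures}

\begin{theorem}[{\cite[Chapters 1, 2 and 4]{BKRS}}]\label{thm:inv}
For each $B\in\cB$, exactly one probability measure solves $L_B^*\mu=0$. It has a continuous, strictly positive density $q_B$. On every ball, the $W^{1,p}$ norm of $q_B$ is bounded uniformly in $B\in\cB$.
\end{theorem}

\subsection{The Poisson equation}
The following facts are standard. We include a proof because $a$ has no uniform modulus of continuity.

\begin{lemma}\label{lem:lin}
Let $B\in\cB$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every moment of $q_B$ is bounded uniformly in $B$. If $B_n\in\cB$ converge to $B$ weakly-$*$ on every ball, then $q_{B_n}\to q_B$ locally uniformly and in $L^1$ with any polynomial weight.
\item If $u\in\cX$ and $L_Bu$ is bounded below by a $q_B$-integrable function, then $L_Bu$ is $q_B$-integrable and $\langle L_Bu,q_B\rangle=0$.
\item If $\varphi$ is Borel with polynomial growth, then $L_Bw=\varphi-\langle\varphi,q_B\rangle$ has a solution $w\in\cX$, unique up to a constant. For bounded $\varphi$ and every $R$, we have $\sup_{\mathbb B_R}|\nabla w|\le C_R\|\varphi\|_\infty$.
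\end{enumerate}
\end{lemma}

\begin{proof}
Let $V=|x|^N$ with $N\ge2$ even. Then $L_BV\le N|x|^{N-2}(C-\gamma_2|x|^\chi)$. Hence, uniformly in $B$,
\[
L_BV\le C_N\ \text{ in }\R^m,\qquad L_BV\le-(1+|x|)^{N-2}\ \text{ for }|x|\ge R_N .
\]
Let $\Psi_T$ be smooth and concave, with $\Psi_T'=1$ on $(-\infty,T]$ and $\Psi_T'=0$ on $[T+1,\infty)$. If $v\in\cX$ tends to $+\infty$ at infinity, then $\Psi_T(v)$ is constant outside a ball. Therefore
\begin{equation}\label{cut}
0=\langle L_B\Psi_T(v),q_B\rangle\le\langle\Psi_T'(v)L_Bv,q_B\rangle .
\end{equation}

(i) Take $v=V$ and let $T\to\infty$ to obtain the moment bounds. By Theorem \ref{thm:inv}, every subsequence of $(q_{B_n})$ has a locally uniform limit point. This limit is a probability solution of $L_B^*q=0$, so it equals $q_B$. The moment bounds give the weighted convergence.

(ii) Choose $N$ with $u=o(V)$, and take $v=\varepsilon V-u$ in \eqref{cut}. Fatou's lemma gives $\langle L_Bu,q_B\rangle\le\varepsilon C_N$. So $L_Bu$ is integrable, with non-positive integral. Now apply the same argument to $-u$.

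(iii) If $v\in\cX$ and $L_Bv$ is constant, then the constant is $0$ by (ii). Applying (ii) to $v^2$ gives $\nabla v=0$. This proves uniqueness.

For existence, we may assume $|\varphi|\le(1+|x|)^{N-2}$. Solve $L_Bw_n=\varphi-c_n$ in $\mathbb B_n$ with zero boundary values, choosing the constant $c_n$ so that $w_n(0)=0$. Put $M_n=|c_n|+\sup_{\mathbb B_{R_N}}|w_n|$. By comparison, $|w_n|\le M_n+(1+M_n)V$.

Suppose $M_n\to\infty$ along a subsequence, where $\varphi$ is allowed to vary with $n$. By interior estimates, a further subsequence of $(w_n,c_n)/M_n$ converges to a pair $(v,c')\in\cX\times\R$ with
\[
L_Bv=-c',\qquad v(0)=0,\qquad |c'|+\sup_{\mathbb B_{R_N}}|v|=1 .
\]
We have just excluded this. So $\limsup M_n$ is bounded independently of $\varphi$. A subsequence of $(w_n,c_n)$ then converges to a solution with the stated bound, and (ii) identifies the constant.
\end{proof}

Suppose $B,B'\in\cB$ agree outside a ball, $\varphi$ is bounded, and $w$ is as in (iii). Applying (ii) to $L_{B'}w$ gives
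\begin{equation}\label{pert}
\langle\varphi,q_{B'}-q_B\rangle=-\langle(B'-B)\cdot\nabla w,\ q_{B'}\rangle .
\end{equation}

\section{Preliminary results}\label{sec:prelim}

\subsection{The relaxed problem}
Let $\Gamma(x)\subset\R^{m+1}$ be the convex hull of $\{(b(x,\alpha),g(x,\alpha)):\alpha\in A\}$. A \emph{relaxed feedback} is a Borel map $(B,G)$ with $(B,G)(x)\in\Gamma(x)$ a.e. It is \emph{pure} if it equals $(b,g)(x,\upalpha(x))$ a.e.\ for some Borel $\upalpha$. Define
\[
J(B,G)=\langle G,q_B\rangle+\tfrac12Q(q_B).
\]

\begin{proposition}\label{prop:rel}
The functional $J$ has a minimizer among relaxed feedbacks. Let $(B,G)$ be any minimizer, and put $q=q_B$ and $c=\langle G+k*q,q\rangle$. Let $u\in\cX$ solve $L_Bu=G+k*q-c$. Then
\begin{equation}\label{opt}
G-B\cdot\nabla u=\min_{\alpha\in A}\{g(\cdot,\alpha)-b(\cdot,\alpha)\cdot\nabla u\}\quad\text{a.e.}
\end{equation}
In particular, a pure minimizer yields a pure solution of \eqref{mfg}. If $k=0$, a pure minimizer exists.
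\end{proposition}

\begin{proof}
A minimizing sequence has a subsequence converging weakly-$*$ on every ball. By Mazur's lemma the limit is a relaxed feedback, and by Lemma \ref{lem:lin}(i) it is a minimizer.

Let $(B',G')$ be another relaxed feedback, and put $q'=q_{B'}$. Since $k$ is even,
\begin{equation}\label{expand}
J(B',G')-J(B,G)=\langle G'+k*q,q'\rangle-c+\tfrac12Q(q'-q).
\end{equation}
For $t\in(0,1)$ put $q_t=(1-t)q+tq'$. Then $\big((1-t)q\,(B,G)+tq'(B',G')\big)/q_t$ is a relaxed feedback with invariant density $q_t$. Inserting it in \eqref{expand}, dividing by $t$ and letting $t\to0$, we get $\langle G'+k*q,q'\rangle\ge c$.

Now let $(B',G')$ be a pure feedback attaining the minimum in \eqref{opt}, and set
\[
E=(G'-B'\cdot\nabla u)-(G-B\cdot\nabla u)=G'+k*q-c-L_{B'}u .
\]
We have $E\le0$, so Lemma \ref{lem:lin}(ii) applies to $L_{B'}u$. It gives $\langle E,q'\rangle=\langle G'+k*q,q'\rangle-c\ge0$. As $q'>0$, we conclude that $E=0$ a.e., which is \eqref{opt}. If $k=0$, then \eqref{expand} shows that this $(B',G')$ is also a minimizer.
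\end{proof}

\subsection{A rigidity property}
Let $\cP_n$ be the space of real polynomials of degree at most $n$ in $\omega\in\R^m$. In this subsection, $\ell=m(m+3)/2$ and $N=\dim\cP_\ell$.

\begin{lemma}\label{lem:rigid}
Let $B\in\cB$ and let $\Omega\subset\R^m$ be open. Let $\varphi\in C^\infty(\Omega;\R^N)$ be such that $P\mapsto P(\partial)\varphi(x)$ is an isomorphism from $\cP_\ell$ onto $\R^N$ for every $x\in\Omega$. Suppose that $w\in W^{2,r}_{\rm loc}(\Omega;\R^N)$ for all $r<\infty$ and that $L_Bw=\varphi$. Then $Dw$ has rank $m$ a.e.\ in $\Omega$.
\end{lemma}

\begin{proof}
We use Cramer's rule in the following form. The domain of a measurable matrix function splits into finitely many measurable pieces, according to its rank and a non-zero minor of that order. On each piece, the kernel has a basis whose entries are fixed polynomials in the entries of the matrix. These polynomial expressions are defined on the whole domain. They belong to $W^{1,p}_{\rm loc}$ or $W^{2,p}_{\rm loc}$ if the matrix does, because these spaces are algebras for $p>m$.

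\textit{Step 1. (Removing the drift)}
The statement is local, so we work in a ball of small radius $\varepsilon$ around a given point. Solve $L_Bz=-B$ there, with zero boundary values. Rescaling to the unit ball and using the $W^{2,r}$ estimate gives $|Dz|\le C\varepsilon$. So, for small $\varepsilon$, the map $Z(x)=x+z(x)$ is a $C^1$ diffeomorphism onto its image, and $L_BZ=0$. Both $Z$ and $Z^{-1}$ are of class $W^{2,r}$ for all $r<\infty$.

The function $W=w\circ Z^{-1}$ solves
\begin{equation}\label{zv}
\tr(\tilde aD^2W)=\varphi\circ Z^{-1},\qquad \tilde a=(DZ\,a\,DZ^\top)\circ Z^{-1}\in W^{1,p}.
\end{equation}
The matrix $\tilde a$ is uniformly elliptic and H\"older continuous, so $W\in C^2$ by Schauder theory. The difference quotients of $W$ then solve the same equation with right-hand sides bounded in $L^p_{\rm loc}$. Hence $W\in W^{3,p}_{\rm loc}$.

\textit{Step 2. (A subspace that is stationary in one direction)}
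Suppose that $DW$ has rank less than $m$ on a set of positive measure. Cramer's rule gives a vector field $\zeta\in W^{2,p}_{\rm loc}$ and a set $S'$ of positive measure on which $\zeta\ne0$ and $DW\zeta=0$. Since $DW\zeta\in W^{2,p}_{\rm loc}$, its first and second derivatives vanish a.e.\ on $S'$. That is,
\begin{align*}
(\zeta\cdot\nabla)\partial_iW&=-DW\,\partial_i\zeta,\\
(\zeta\cdot\nabla)\partial_{ij}W&=-(\partial_iDW)\partial_j\zeta-(\partial_jDW)\partial_i\zeta-DW\,\partial_{ij}\zeta .
\end{align*}
Let $M(x)$ be the $N\times\ell$ matrix with columns $\partial_iW(Z(x))$ and $\partial_{ij}W(Z(x))$, $i\le j$. Then $M\in W^{1,p}_{\rm loc}$. Put $X=DZ^{-1}(Z)\,\zeta(Z)$ and $S=Z^{-1}(S')$. By the last display and \eqref{zv}, a.e.\ on $S$ we have
\begin{equation}\label{par}
X\ne0,\qquad \operatorname{range}\big((X\cdot\nabla)M\big)\subset\operatorname{range}M,\qquad \varphi\in\operatorname{range}M .
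\end{equation}

\textit{Step 3. (Raising the degree)}
Define a linear map $Y(x):\R^\ell\to\cP_\ell$ by
\[
\big(Y(x)\lambda\big)(\partial)\varphi(x)=M(x)\lambda .
\]
Then $Y\in W^{1,p}_{\rm loc}$. Let $\Pi(x)$ be the range of $Y(x)$. We claim that for a.e.\ $x\in S$ and each $j=0,\dots,\ell$, the space $\Pi(x)$ contains a polynomial of degree exactly $j$. This contradicts $\dim\Pi(x)\le\ell$, and so proves the lemma.

By \eqref{par}, $1\in\Pi(x)$. Assume the claim for some $j<\ell$. Apply Cramer's rule to the rows of $Y$ that correspond to monomials of degree greater than $j$. It splits $S$ into finitely many pieces. On each piece, $\Pi(x)\cap\cP_j$ is spanned by finitely many polynomials
\[
P_x=Y(x)\lambda(x)=\sum_{|\kappa|\le\ell}p_\kappa(x)\omega^\kappa,\qquad \lambda,\ p_\kappa\in W^{1,p}_{\rm loc}.
\]
For $|\kappa|>j$, both $p_\kappa$ and $\nabla p_\kappa$ vanish a.e.\ on the piece.

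The identity $M\lambda=\sum p_\kappa\partial^\kappa\varphi$ holds in the whole ball. Differentiate it in the direction $X$. By \eqref{par}, the derivative of the left-hand side lies in the range of $M$. Hence, a.e.\ on the piece,
\[
(X(x)\cdot\omega)\,P_x+\sum_{|\kappa|\le j}(X\cdot\nabla p_\kappa)(x)\,\omega^\kappa\ \in\ \Pi(x).
\]
At a.e.\ such $x$, one of the $P_x$ has degree $j$. The polynomial displayed then has degree $j+1$, which completes the induction.
\end{proof}

\subsection{The index of a kernel}
Let $\ind_n(k)$ be the largest dimension of a subspace of $\{P\in\cP_n:P(0)=0\}$ on which the quadratic form
\begin{equation}\label{form}
P\longmapsto\int|P(i\omega)|^2\,\hat k(\omega)\,d\omega=\big(P(\partial)P(-\partial)k\big)(0)
\end{equation}
is negative definite. It depends only on the derivatives of $k$ at $0$ of order at most $2n$. Since $\hat k$ is even, the integral in \eqref{form}, taken over complex $P$, is the Hermitian extension of this form. So $\ind_n(k)$ can also be computed with complex polynomials and complex dimensions.

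Put $\ell_1=0$, and $\ell_m=m(m+3)/2$ for $m\ge2$. Our criterion for purity will be
\begin{equation}\label{crit}
\ind_n(k)>\ell_m(n+1)^{m-1}\quad\text{for some }n .
\end{equation}

\begin{lemma}\label{lem:index}
If $k$ satisfies \textup{(K)} and $\hat k$ takes a negative value, then \eqref{crit} holds.
\end{lemma}

\begin{proof}
\textit{Case 1. ($m=1$ and $k$ real-analytic)}
Suppose $\ind_n(k)=0$ for all $n$. Then the numbers $s_j=\int\omega^{j+2}\hat k\,d\omega$ form positive semidefinite Hankel matrices. By Hamburger's theorem \cite{Ak}, they are the moments of a measure $\sigma\ge0$.

Since $k$ is analytic at $0$, we have $|s_j|\le C^{j+1}j!$. Thus $\int\cosh(\varepsilon\omega)\,d\sigma<\infty$ for some $\varepsilon>0$. The function $\int e^{i\omega x}d\sigma(\omega)$ is therefore real-analytic on $\R$, and it has the same Taylor series at $0$ as $-k''$. So the two functions coincide, and $\omega^2\hat k\,d\omega=\sigma\ge0$. This is a contradiction.

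\textit{Case 2. ($\hat k\le C_0e^{-c_0|\omega|^s}$ with $s>m$)}
Choose $\omega_0$ and $\delta,\varepsilon\in(0,1)$ such that $\hat k\le-\varepsilon$ where $t:=|\omega-\omega_0|\le\delta$. After changing the constants, $\hat k\le C_0e^{-c_0t^s}$. Fix $\tau$ with $1-1/m<\tau<1-1/s$. For large $j$ put
\[
M=(12j/c_0)^{1/s},\qquad D=\lfloor j^\tau\rfloor,\qquad F(\omega)=T_j\Big(1+\frac{2(\delta^2-t^2)}{M^2}\Big),
\]
where $T_j$ is the Chebyshev polynomial of degree $j$. Then $F$ has degree $2j$. Since $T_j(\cosh y)=\cosh jy$ and $\cosh y\le1+y^2$ on $[0,1]$, we have $F\ge\frac12e^{j\delta/M}$ for $t\le\delta/2$. Moreover $|F|\le1$ for $\delta\le t\le M$, and $|F|\le(2t/M)^{2j}$ for $t\ge M$.

Let $R$ be a complex polynomial of degree at most $D$ with $\int_{t\le\delta/2}|R|^2=1$. Expanding $R$ in Legendre polynomials on a cube inside this ball gives $|R|\le(C_1\max(1,t))^D$, with $C_1=C_1(m,\delta)$. Use $D\le j$, and $\log(2y)\le y^s$ for $y\ge1$. We obtain
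\[
|FR|^2\le(C_1M)^{2D}e^{6j(t/M)^s}=(C_1M)^{2D}e^{c_0t^s/2}\qquad\text{for }t\ge\delta .
\]
Consequently
\[
\int|FR|^2\hat k\,d\omega\le-\tfrac\varepsilon4e^{2j\delta/M}+C\,(C_1M)^{2D}.
\]
The right-hand side is negative for large $j$, because $j/M$ has order $j^{1-1/s}$ while $D\log M$ has order $j^\tau\log j$.

The products $FR$ span a space of dimension at least $D^m/m!$, and they have degree at most $3j$. Hence $\ind_{3j}(k)\ge D^m/m!-1$. Since $\tau m>m-1$, this gives \eqref{crit}.
\end{proof}

\subsection{A game with two controls}\label{sec:two}
Let $U$ be a smooth function with $U=0$ for $|x|\le4$, $U>0$ for $|x|>4$, and $U=|x|^2$ for $|x|\ge5$. Let $0\ne\beta\in C_0^\infty(\mathbb B_1)$ and $\lambda\ge1$. Consider
\begin{equation}\label{dyn}
A=\{-1,1\},\qquad a=I,\qquad b(x,\alpha)=-\lambda\nabla U(x)+\alpha\beta(x)\mathbf e_1 ,
\end{equation}
where $\mathbf e_1$ is the first coordinate vector. Together with any bounded Borel $g$, these data are admissible. Playing both controls with equal probability gives the operator $L_\circ=\Delta-\lambda\nabla U\cdot\nabla$. Its invariant density is $q_\circ=q_\circ(0)e^{-\lambda U}$.

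\begin{lemma}\label{lem:two}
For every Borel $\upalpha:\R^m\to A$ we have $q_\upalpha\ne q_\circ$. On $\{|x|\ge5/2\}$, the ratio $q_\upalpha/q_\circ$ lies between its minimum and its maximum over $\{|x|=5/2\}$. In particular, this ratio is bounded above and away from zero on $\R^m$.
\end{lemma}

\begin{proof}
If $q_\upalpha=q_\circ$, then $\partial_1(\upalpha\beta q_\circ)=0$. A compactly supported function with this property vanishes a.e. This is impossible, since $|\upalpha|=1$.

For $|x|>1$, the ratio $h=q_\upalpha/q_\circ$ is smooth and solves $L_\circ h=0$. Let $v=(h-\max_{|x|=5/2}h)^+$ outside $\mathbb B_{5/2}$, and $v=0$ inside. Then $L_\circ v$ is a non-negative measure, and $vq_\circ\in L^1$. Take standard cut-offs $\zeta_R=\zeta(\cdot/R)$ equal to $1$ on $\mathbb B_R$. As $\nabla U$ grows linearly, $|L_\circ\zeta_R|\le C\mathbf 1_{\{|x|\ge R\}}$. By the symmetry of $L_\circ$,
\[
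\int\zeta_Rq_\circ\,d(L_\circ v)=\langle vL_\circ\zeta_R,q_\circ\rangle\longrightarrow0\qquad\text{as }R\to\infty .
\]
So $L_\circ v=0$, and $v=0$ by the strong maximum principle. The minimum is treated in the same way.
\end{proof}

\begin{proposition}\label{prop:no}
Suppose that, for the dynamics \eqref{dyn},
\begin{equation}\label{strict}
Q(q_\upalpha-q_\circ)>0\quad\text{for every Borel }\upalpha:\R^m\to A .
\end{equation}
Then \eqref{mfg} has no pure solution for $g=-k*q_\circ$, and \eqref{primal} has no minimizer for $g=-2k*q_\circ$.
\end{proposition}

\begin{proof}
Let $(c,u,q,\upalpha)$ be a pure solution for $g=-k*q_\circ$, and put $\varphi=k*(q-q_\circ)$. Then
\[
\cL_\upalpha u=\varphi-c,\qquad L_\circ u=\varphi-c-|\beta\partial_1u| .
\]
Both right-hand sides are bounded. Integrate the first identity against $q$ and the second against $q_\circ$, using Lemma \ref{lem:lin}(ii). Subtracting gives
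\begin{equation}\label{key}
Q(q-q_\circ)+\langle|\beta\partial_1u|,q_\circ\rangle=0,
\end{equation}
which contradicts \eqref{strict}.

For $g=-2k*q_\circ$, the cost in \eqref{primal} is $Q(q_\upalpha-q_\circ)-Q(q_\circ)$, which exceeds $-Q(q_\circ)$. For $\upalpha_n=\operatorname{sign}\sin(nx_1)$, Lemma \ref{lem:lin}(i) gives $q_{\upalpha_n}\to q_\circ$ in $L^1$. So the infimum is $-Q(q_\circ)$, and it is not attained.
\end{proof}

\section{Main results: pure solutions}\label{sec:main}

\subsection{Existence and non-existence}

\begin{theorem}\label{thm:pure}
Let $k$ be an even Schwartz function satisfying \eqref{crit}, and let the data be admissible. Then every minimizer of $J$ is pure. Consequently \eqref{mfg} has a pure solution and \eqref{primal} has a minimizer.
\end{theorem}

\begin{proof}
The consequences follow from Proposition \ref{prop:rel}, applied to $k$ for \eqref{mfg} and to $2k$ for \eqref{primal}. Note that $2k$ also satisfies \eqref{crit}.

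Let $(B,G)$ be a minimizer that is not pure, and let $q,c,u$ be as in Proposition \ref{prop:rel}. We show that \eqref{crit} fails.

\textit{Step 1. (The set where the agents randomize)}
By Carath\'eodory's theorem and Filippov's lemma,
\[
(B,G)(x)=\sum_{i=0}^{m+1}\lambda_i(x)\,(b,g)(x,\upalpha_i(x))\quad\text{a.e.},
\]
with measurable feedbacks $\upalpha_i$ and measurable convex weights $\lambda_i$. Since $(B,G)$ is not pure, there is a bounded Borel set $S$ of positive measure on which two fixed indices carry positive weights and distinct points. On $S$, let $(\xi,\eta)\ne0$ be the difference of these points multiplied by the smaller weight. Then $(B,G)\pm(\xi,\eta)\in\Gamma(x)$. By \eqref{opt}, $\eta=\xi\cdot\nabla u$, and hence $\xi\ne0$ a.e.\ on $S$.

Let $\theta$ be a Borel function that vanishes outside $S$, with $|\theta|\le1$. Then $(B+\theta\xi,G+\theta\eta)$ is a relaxed feedback. Denote its invariant density by $q^\theta$. We have
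\[
L_{B+\theta\xi}u=G+\theta\eta+k*q-c .
\]
By Lemma \ref{lem:lin}(ii), this function has zero integral against $q^\theta$. So \eqref{expand} and minimality give
\begin{equation}\label{second}
Q(q^\theta-q)\ge0 .
\end{equation}

\textit{Step 2. (The second variation)}
Let $H$ be the real Hilbert space of those $h\in L^2(|\hat k|d\omega;\mathbb C)$ with $h(-\omega)=\overline{h(\omega)}$. Denote its scalar product by $(\cdot,\cdot)$. The quadratic form $[h]=\int|h|^2\hat k\,d\omega$ is continuous on $H$.

Let $e(x)\in H$ be the function $\omega\mapsto e^{i\omega\cdot x}$. The map $e:\R^m\to H$ is smooth and bounded. Writing $e_\nu=\int e(x)\nu(x)\,dx$, we have $Q(\nu)=[e_\nu]$. For $h\in H$, let $w_h\in\cX$ solve
\[
L_Bw_h(x)=(e(x)-e_q,\ h).
\]
By Lemma \ref{lem:lin}(iii), the formula
\[
(T\theta,h)=-\int_S\theta\,\xi\cdot\nabla w_h\,dx
\]
defines a bounded operator $T:L^1(S)\to H$. Identity \eqref{pert} says that $e_{q^\theta}-e_q=T(\theta q^\theta)$.

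Replace $\theta$ by $t\theta$ in \eqref{second}, divide by $t^2$, and let $t\to0$. Since $q^{t\theta}\to q$ in $L^1$, we get $[T(\theta q)]\ge0$. Multiples of such functions $\theta q$ are dense in $L^1(S)$. Hence
\begin{equation}\label{posV}
[h]\ge0\quad\text{for all }h\in\mathcal V:=\overline{\operatorname{range}T}.
\end{equation}
Let $\Phi(x)$ be the orthogonal projection of $e(x)-e_q$ onto $\mathcal V^\perp$. For every $h\in\mathcal V^\perp$,
\begin{equation}\label{ann}
L_Bw_h=(\Phi,h)\ \text{ a.e.\ in }\R^m,\qquad \xi\cdot\nabla w_h=0\ \text{ a.e.\ on }S .
\end{equation}

\textit{Step 3. (For a.e.\ $x\in S$, the vectors $\partial^\kappa\Phi(x)$, $|\kappa|\le\ell_m$, are linearly dependent)}
Let $m=1$. For $h\in\mathcal V^\perp$, \eqref{ann} gives $w_h'=0$ a.e.\ on $S$. Hence $w_h''=0$ and $(\Phi,h)=0$ a.e.\ on $S$. Since $H$ is separable, $\Phi=0$ a.e.\ on $S$, as required.

Let $m\ge2$, and suppose the vectors are independent at a density point $x_0$ of $S$. Put $h_\kappa=\partial^\kappa\Phi(x_0)\in\mathcal V^\perp$, and define
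\[
\varphi=\big((\Phi,h_\kappa)\big)_{|\kappa|\le\ell_m},\qquad w=(w_{h_\kappa})_{|\kappa|\le\ell_m}.
\]
The derivatives of $\varphi$ of order at most $\ell_m$ at $x_0$ form the Gram matrix of the $h_\kappa$, which is invertible. So Lemma \ref{lem:rigid} applies near $x_0$, and $Dw$ is injective a.e.\ there. But $Dw\,\xi=0$ a.e.\ on $S$ by \eqref{ann}, a contradiction.

\textit{Step 4. (Counting Taylor coefficients)}
Order the multi-indices by the graded lexicographic order $\prec$. By Step 3, there are $\kappa_0$ with $|\kappa_0|\le\ell_m$ and a set $S_0\subset S$ of positive measure with the following property. On $S_0$, the vectors $\partial^\iota\Phi$, $\iota\prec\kappa_0$, are independent, and their span contains $\partial^{\kappa_0}\Phi$.

On the open set where these vectors are independent, orthogonal projection onto their span defines smooth coefficients $c_\iota$. The smooth function
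\[
\partial^{\kappa_0}\Phi-\sum_{\iota\prec\kappa_0}c_\iota\,\partial^\iota\Phi
\]
vanishes on $S_0$. Hence it vanishes to infinite order at any density point $x_1\in S_0$. By the Leibniz rule, whenever $\kappa\ge\kappa_0$ componentwise, $\partial^\kappa\Phi(x_1)$ is a linear combination of the $\partial^\iota\Phi(x_1)$ with $\iota\prec\kappa$.

By induction, the span of $\{\partial^\kappa\Phi(x_1):|\kappa|\le n\}$ is generated by those vectors whose index is not componentwise $\ge\kappa_0$. There are at most $|\kappa_0|(n+1)^{m-1}$ such indices. Thus the linear map
\[
\cP_n\ni P\longmapsto P(\partial)\Phi(x_1)
\]
has rank at most $\ell_m(n+1)^{m-1}$.

If $P$ lies in its kernel and $P(0)=0$, then $P(\partial)e(x_1)\in\mathcal V$. By \eqref{posV}, $\int|P(i\omega)|^2\hat k\,d\omega\ge0$. So the map is injective on every subspace that occurs in the definition of $\ind_n(k)$. Therefore $\ind_n(k)\le\ell_m(n+1)^{m-1}$ for all $n$, which contradicts \eqref{crit}.
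\end{proof}

\begin{theorem}\label{thm:main}
Let $k\ne0$ be an even Schwartz function satisfying \textup{(K)}. The following are equivalent.
\begin{enumerate}[label=\textup{(\Roman*)}]
\item For all admissible data, \eqref{primal} has a minimizer.
\item For all admissible data, \eqref{mfg} has a pure solution.
\item The kernel $k$ is not monotone, that is, $\hat k$ takes a negative value.
\end{enumerate}
Each of \textup{(I)} and \textup{(II)} implies \textup{(III)} even without \textup{(K)}.
\end{theorem}

\begin{proof}
If (III) and (K) hold, then Lemma \ref{lem:index} and Theorem \ref{thm:pure} give (I) and (II).

Suppose $\hat k\ge0$, and use the dynamics \eqref{dyn}. By Lemma \ref{lem:two}, $q_\upalpha-q_\circ$ is non-zero and has Gaussian decay. Its Fourier transform is therefore real-analytic and non-zero a.e. Since $\hat k\ne0$, condition \eqref{strict} holds. By Proposition \ref{prop:no}, both (I) and (II) fail.
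\end{proof}

\begin{corollary}\label{cor:generic}
Statements \textup{(I)} and \textup{(II)} hold for all $k$ in an open dense subset of the space of even Schwartz functions.
\end{corollary}

\begin{proof}
Condition \eqref{crit} is open, because the form \eqref{form} depends continuously on $k$. Kernels with $\hat k\in C_0^\infty$ are dense. From such a $\hat k$, subtract an arbitrarily small non-negative even bump supported away from $\operatorname{supp}\hat k$. The new kernel satisfies \eqref{crit} by Lemma \ref{lem:index}. Now apply Theorem \ref{thm:pure}.
\end{proof}

\subsection{Some remarks and examples}
If $k\le0$ and $k\ne0$, then $\hat k(0)<0$. So, for even Schwartz kernels satisfying (K) and admissible data, the sign condition of \cite{K} does yield pure solutions. Smoothness alone is not enough.

\begin{theorem}\label{thm:ex}
For every $m\ge1$ there is a radial $k\in C_0^\infty(\R^m)$, with $k\le0$ and $k\ne0$, for which \textup{(I)} and \textup{(II)} fail. The games showing this have smooth data and satisfy assumptions \textup{(A)}, \textup{(B)}, \textup{(C)} and \textup{(A*)} of \cite{K}.
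\end{theorem}

\begin{proof}
\textit{Step 1. (The kernel)}
Let $\rho\in C_0^\infty(\mathbb B_1)$ be radial and non-negative, with integral $1$. Put
\[
\psi=\rho*\mathbf 1_{\mathbb B_9},\qquad M=\max(\rho*\rho),\qquad k=\rho*\rho-M\psi .
\]
We have $0\le\psi\le1$, with $\psi=1$ on $\mathbb B_8$. Hence $k\le0$ and $k\ne0$. By Proposition \ref{prop:no}, it suffices to prove \eqref{strict} for large $\lambda$.

Let $\nu=q_\upalpha-q_\circ$ and $E=\|\rho*\nu\|_{L^2}$. Then $E>0$, because $\nu\ne0$ and $\hat\rho\ne0$ a.e. The function $\nu$ is harmonic for $1<|x|<4$, so $\rho*\nu=\nu$ for $2<|x|<3$. The mean value property gives $\max_{|x|=5/2}|\nu|\le C_mE$.

Write $\nu=\nu_1+\nu_2$ with $\nu_1=\nu\mathbf 1_{\mathbb B_4}$. By Lemma \ref{lem:two},
\[
\|\nu_2\|_{L^1}\le\delta E,\qquad\text{where }\ \delta=C_m\int_{|x|>4}e^{-\lambda U}dx\to0\ \text{ as }\lambda\to\infty .
\]
Since $\int\nu=0$, we have $\langle\psi*\nu_1,\nu_1\rangle=(\int\nu_1)^2\le\delta^2E^2$. Also $\|\psi*\nu\|_\infty\le|\mathbb B_9|^{1/2}E$. Therefore
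\begin{align*}
\langle\psi*\nu,\nu\rangle&=\langle\psi*\nu_1,\nu_1\rangle+2\langle\psi*\nu,\nu_2\rangle-\langle\psi*\nu_2,\nu_2\rangle\\
&\le\big(2\delta^2+2|\mathbb B_9|^{1/2}\delta\big)E^2 .
\end{align*}
For $\lambda$ large, independently of $\upalpha$, this gives $Q(\nu)=E^2-M\langle\psi*\nu,\nu\rangle>0$.

\textit{Step 2. (The assumptions of \cite{K})}
Assumptions (A) hold with $\chi=2$ and linear growth of $b$, since $a=I$ and the data are smooth, with $g$ and $k$ bounded. Assumptions (C) hold because the coupling is linear, with a bounded non-positive kernel.

Assumptions (B) ask that the coefficients depend continuously on the feedback, from the weak-$*$ topology to weighted Lebesgue norms. Only $b$ depends on the control. For feedbacks $\upalpha,\upalpha'$ with values $\pm1$,
\[
\int|b(x,\upalpha(x))-b(x,\upalpha'(x))|^2q_\upalpha\,dx=2\int(\upalpha-\upalpha')\,\upalpha\beta^2q_\upalpha\,dx .
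\]
Since $\upalpha\beta^2q_\upalpha\in L^1$, this is the required continuity at $\upalpha$.

Assumption (A*) asks that the domain of the closure of $(\cL_\upalpha,C_0^\infty)$ in $L^1(q_\upalpha)$ not depend on $\upalpha$. By Lemma \ref{lem:two}, the norms of $L^1(q_\upalpha)$ and $L^1(q_\circ)$ are equivalent. Convolving with the fundamental solution of $\Delta$, cut off at a small radius, gives for every $\varepsilon>0$
\[
\|\nabla v\|_{L^1(\mathbb B_1)}\le\varepsilon\|\Delta v\|_{L^1(\mathbb B_2)}+C_\varepsilon\|v\|_{L^1(\mathbb B_2)} .
\]
Now $\cL_\upalpha-L_\circ=\upalpha\beta\partial_1$, and $L_\circ=\Delta$ on $\mathbb B_2$. So the graph norms of $\cL_\upalpha$ and $L_\circ$ are equivalent on $C_0^\infty$, and the two closures have the same domain.
\end{proof}

\begin{remark}
The proof of \cite[Lemma 3.4]{K} uses weak-$*$ compactness of the set of feedbacks, which fails for $A=\{-1,1\}$. The equivalence in \cite[Theorem 4.1]{K} also fails for an individual game, as we now show. This is in contrast with Theorem \ref{thm:main}, which concerns even kernels and quantifies over the data.

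Take the dynamics \eqref{dyn}, the non-even kernel $k=x_1e^{-|x|^2}-1\le0$, and $g=-k*q_\circ$. Step 2 above applies unchanged. Since $Q=-1$ on probability densities, \eqref{primal} has a minimizer by the last assertion of Proposition \ref{prop:rel}.

Suppose there is a pure solution. The proof of \eqref{key} used only the boundedness of $k$, and here $Q(q-q_\circ)=0$. So $\partial_1u=0$ on the open set $\{\beta\ne0\}$. There $\Delta u=\varphi-c$ with $\varphi=k*(q-q_\circ)$, so $\partial_1\varphi=0$ on that set. The function $\varphi$ is real-analytic and vanishes at infinity, hence $\varphi=0$. Taking Fourier transforms gives $q=q_\circ$, contrary to Lemma \ref{lem:two}.
\end{remark}

\noindent\textbf{Examples.}
\begin{enumerate}[label=(\arabic*)]
\item If $m=1$ and $k''(0)>0$, then $\ind_1(k)=1$. So (I) and (II) hold for every such even Schwartz kernel, analytic or not.
\item If $m=1$ and $k=e^{-x^2}-\gamma e^{-x^2/4}$, then $\hat k$ is a positive multiple of $e^{-\omega^2/4}-2\gamma e^{-\omega^2}$. So (I) and (II) hold exactly when $\gamma>1/2$.
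\item In any dimension, let $k$ be a finite linear combination of centred radial Gaussians, the narrowest of which has a negative coefficient. Then $\hat k<0$ outside a ball, so (I) and (II) hold.
\end{enumerate}

\begin{remark}
For $m\ge2$ we do not know whether (K) can be replaced by real-analyticity in Theorem \ref{thm:main}. In particular, we do not prove the dichotomy for Gaussian combinations whose narrowest term is positive. Controlled diffusion matrices are not treated here.
\end{remark}

\end{document}
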